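# The Price of Accuracy in a Small/Big World

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper computes how much a decision maker with $M$ memory states can learn about $N$ states of the world, in the model of Leung (2020). If the likelihood ratios of signals are at most $\rho$, the long-run probabilities of a correct guess, summed over the states of the world, are at most $1+(M-1)\frac{\rho-1}{\rho+1}$. A stronger inequality puts an explicit convex price on high accuracy. It holds whenever these probabilities, excluding the largest, sum to at least one half. Both inequalities are sharp when signals are rich, meaning that every set of states has a signal that favors it by the full factor $\rho$. For rich signals and equally important states, I obtain the exact minimal loss for all $M\le N$ and, if $\rho\ge2$, its exact limit at every positive integer value of $M/N$. For rich signals and arbitrary priors and utilities, I determine the loss up to a factor that depends only on $\rho$.

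**Keywords:** Learning, Bounded Memory, Multiple Hypotheses, Ignorance, Disagreement

**JEL codes:** D83, D91

## 1 Introduction

People draw worse inferences when a problem is complex relative to their abilities (Enke and Zimmermann (2019)). Leung (2020) explains this with a model in which an automaton with $M$ memory states tries to identify one of $N$ states of the world. His main result is a dichotomy. In a small world, where $N=O(M^h)$ for some $h<1$ and the signal distributions are separated, the minimal long-run loss $L^*_{NM}$ vanishes. In a big world, where $M/N$ is bounded, it does not.

The dichotomy does not say how large the loss is. A physician who must tell apart a hundred diseases with three hundred mental categories will make mistakes. Is she wrong once in ten times, or once in a million? Which diseases should she stop considering? Hellman and Cover (1970) found the exact loss for two states of the world. This paper gives exact answers with arbitrarily many states.

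Call the probability of guessing a state when it is true the *accuracy* in that state. The main result, Proposition 1, is a budget constraint on accuracies. It holds for every signal structure with likelihood ratios at most $\rho$. The first memory state supplies one unit of accuracy, and each further one supplies at most $(\rho-1)/(\rho+1)$ units. Accuracy above $\rho/(\rho+1)$ is charged at an explicit increasing price, unless the mechanism is *dogmatic*, in that its accuracies other than the largest sum to less than $1/2$.

Tree-shaped mechanisms spend this budget without waste when signals are rich. The example that Leung (2020, Appendix B) gives for his assumptions is rich, with $\rho=2$. Table 1 reports the solution in that example.

| Memory size | Leung (2020) | Exact value of $L^*_{NM}$ |
|---|---|---|
| $M\le 2N-2$ | positive | $1-\frac{M+2}{3N}$ |
| $M=3N-2$ | positive | $1/9$ |
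| $M=4N-2$ | positive | $1/33$ |
| $M=(k+1)N-2$, $k\ge1$ | positive | $1/(1+2^{2k-1})$ |

Table 1: Rich signals with $\rho=2$, a uniform prior, unit utilities and any $N\ge3$.

With rich signals, the budget has three further consequences. First, it determines the loss for all $N$, $M$, priors and utilities, up to a factor depending only on $\rho$. Second, for $\rho\ge2$, it determines the loss and the cutoff for ignorance exactly, provided that enough states lie at the cutoff and memory is not too small. Third, for $\rho=2$, priors arbitrarily close to uniform can make it optimal to ignore almost half of the states even when $M=N$.

Section 2 sets up the model and Section 3 states the budget constraint. Sections 4 and 5 apply it to small and big worlds. Section 6 discusses earlier work and what remains open. All proofs are in the appendix.

## 2 Model Setting

The state of the world is $\omega\in\Omega=\{1,\dots,N\}$, where $N\ge2$, and has prior probability $p_\omega>0$. In every period the decision maker (DM) guesses the state, earning $u_\omega>0$ if the guess is correct and nothing otherwise. Call $w_\omega=u_\omega p_\omega$ the *stake* of state $\omega$, and order the states so that $w_1\ge\dots\ge w_N$. Stakes are *equal* if $w_\omega=1/N$ for all $\omega$.

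Signals $s\in S$ are drawn independently across periods, with density $f^\omega$ relative to a common measure. The following assumption is maintained throughout. It is implied by Assumption 3 of Leung (2020), with $\rho=1/\varsigma$.

**Assumption 1 (Bounded likelihood ratios).** *There is $\rho>1$ such that $f^\omega(s)\le\rho f^{\omega'}(s)$ for all $\omega,\omega',s$.*

A mechanism consists of an initial distribution on $M$ memory states, a transition rule and a decision rule. Both rules are stationary and may be random. Write $Q^\omega=(q^\omega_{ij})$ for the transition matrix of the memory in state $\omega$, so that $q^\omega_{ij}\le\rho q^{\omega'}_{ij}$. Let $\mu^\omega_i$ be the expected long-run fraction of time spent in memory state $i$, and let $d(a\mid i)$ be the probability of guessing $a$ there. The accuracies and the loss are

$$\alpha_\omega=\sum_i\mu_i^\omega\, d(\omega\mid i),\qquad L=\sum_\omega w_\omega(1-\alpha_\omega).$$

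The infimum of $L$ over mechanisms is $L^*_{NM}$. Since $L$ is linear in $d$, allowing random decision rules does not change it. A mechanism is $\epsilon$-optimal if $L\le L^*_{NM}+\epsilon$. A state is *optimally ignored* if, along every sequence of $\epsilon$-optimal mechanisms with $\epsilon\to0$, the long-run probability of guessing it tends to zero in every state of the world.

The lower bounds on the loss need only Assumption 1. The constructions need the following property.

**Definition 1.** *Signals are rich if, for every $E\subseteq\Omega$, there are a set of signals $S_E$ and a number $\eta_E>0$ such that $\Pr(S_E\mid\omega)=\rho\eta_E$ for $\omega\in E$ and $\Pr(S_E\mid\omega)=\eta_E$ for $\omega\notin E$.*

**An example of rich signals.** Let a signal consist of $N$ independent bits. In state $\omega$, bit $\omega$ equals one with probability $\rho/(1+\rho)$ and the other bits are fair. Assumption 1 holds, and we can take $S_E$ to be the signal whose ones are exactly at $E$. For $\rho=2$ this is the example of Leung (2020, Appendix B), where the bits are the binary digits of $s\in[0,1)$. ♦

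### 2.1 The price of accuracy

Let

$$\beta=\frac1{1+\rho},\qquad \bar\beta=\frac{\rho}{1+\rho},\qquad \kappa=\bar\beta-\beta=\frac{\rho-1}{\rho+1},\qquad R(x)=\frac{\rho x}{\rho x+1-x}.$$

For any integer $n$, the iterate $R^n$ multiplies the odds $x/(1-x)$ by $\rho^n$. In particular, $R(\beta)=1/2$ and $R^2(\beta)=\bar\beta$.

**Definition 2.** *For $\alpha\in[0,1)$, let $k(\alpha)$ be the least integer $k\ge0$ with $R^{-2k}(\alpha)\le\bar\beta$. The price of accuracy $\alpha$ is*

$$\Phi(\alpha)=k(\alpha)\,\kappa+R^{-2k(\alpha)}(\alpha),$$

*and $\Phi(1)=\infty$. The budget is $B=1+(M-1)\kappa$.*

The price is increasing, convex and continuously differentiable on $[0,1)$, by Lemma A.1. It satisfies

$$\Phi(\alpha)=\alpha\quad(\alpha\le\bar\beta),\qquad\Phi(R^2(\alpha))=\Phi(\alpha)+\kappa\quad(\alpha\ge\beta).\tag{1}$$

A DM who always makes the same guess has accuracy one in that state and uses no memory. Mechanisms of this kind have to be treated separately.

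**Definition 3.** *A mechanism is dogmatic if $\sum_\omega\alpha_\omega-\max_\omega\alpha_\omega<1/2$.*

## 3 The Memory Budget

**Proposition 1.** *For all $N$ and $M$, and every signal structure satisfying Assumption 1:*

*(i) every mechanism satisfies $\sum_\omega\alpha_\omega\le B$;*

*(ii) every mechanism that is not dogmatic satisfies $\sum_\omega\Phi(\alpha_\omega)\le B$.*

The transition rule is unrestricted. It may be reducible, contain cycles, and use the same memory state in learning about many states of the world.

The proof views the long-run flow between memory states as a network. Each state of the world sends currents toward the memory state at which it is most credible. A bound of Foster type limits the total capacity of the network to $2(M-1)$, however many transitions it has. Assumption 1 limits how far beliefs move along each unit of capacity, and part (i) follows. Part (ii) accounts for the capacity that is used where beliefs are already extreme and therefore move little.

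To see why the bounds are sharp, consider a DM who at first distinguishes only groups of states. He begins with one memory state and the single group $\Omega$, whose accuracy is one. He has two operations.

- **Split.** Divide a group into subgroups and share its accuracy among them in any way. This uses no memory.
- **Boost.** Raise the accuracy of one group from $v$ to $R^2(v)$, leaving all others unchanged. This uses one new memory state.

**Lemma 1.** *Suppose signals are rich. Any accuracy profile obtained by splits and at most $M-1$ boosts, ending with singleton groups, is a limit of accuracy profiles of mechanisms with $M$ memory states.*

By (1), a split preserves the total price if the group's accuracy is at most $\bar\beta$. A boost adds exactly $\kappa$ if the group's accuracy is at least $\beta$. So a DM who first splits $\Omega$ into shares of at most $\bar\beta$, and then uses only such operations, spends the budget exactly.

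## 4 Small World

The budget turns the design of a mechanism into a convex allocation problem:

$$\underline L=\min\Big\{\sum_\omega w_\omega(1-\alpha_\omega)\;:\;\alpha\in[0,1)^N,\ \sum_\omega\Phi(\alpha_\omega)\le B\Big\}.\tag{2}$$

Its solution has a cutoff $\tau$, the multiplier on the constraint. States with $w_\omega<\tau$ receive no accuracy. States with $w_\omega>\tau$ receive the accuracy that solves $\Phi'(\alpha_\omega)=w_\omega/\tau$.

Let $L_0=\sum_{\omega\ge2}w_\omega$ be the loss without learning, and put $\Lambda=\min\{\underline L,\ L_0-w_2/2\}$.

**Proposition 2.** *For all $N$, $M$ and stakes, $L^*_{NM}\ge\Lambda$. If signals are rich, then*

$$L^*_{NM}\le\min\{L_0,\ C_\rho\,\underline L\},$$

*where $C_\rho=16\rho^4$ in general and one may take $C_2=11/8$. Hence, with rich signals, $\Lambda\le L^*_{NM}\le16\rho^4\Lambda$, and $\Lambda\le L^*_{NM}\le 2\Lambda$ if $\rho=2$.*

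The constants do not depend on $N$, $M$ or the stakes. For rich signals with a fixed $\rho$, learning therefore approaches the Bayesian benchmark exactly when $\Lambda\to0$.

**Corollary 1.** *With rich signals and equal stakes, $L^*_{NM}\,\rho^{2M/N}$ lies between two positive constants that depend only on $\rho$. For fixed $\rho$, the loss vanishes if and only if $M/N\to\infty$.*

## 5 Big World

When $M/N$ is bounded, a constant factor is too coarse to describe the loss. The next result gives exact values.

**Proposition 3.** *Suppose stakes are equal and $N\ge3$. For every signal structure satisfying Assumption 1,*

$$L^*_{NM}\ge1-\Phi^{-1}(B/N).\tag{3}$$

*If signals are rich, the bound is attained in the following cases.*

*(i) If $M\le N$, then $L^*_{NM}=1-B/N$.*

*(ii) If $\rho$ is an integer, the same formula holds for all $M\le N+\frac{N-2}{\rho-1}$.*

*(iii) If $\rho$, $H=\frac{N-2}{\rho-1}$ and $k\ge1$ are integers and $M=kN+H$, then*
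$$L^*_{NM}=\frac1{1+\rho^{2k-1}}.$$

*(iv) If $\rho\ge2$ is any fixed real number, $N\to\infty$, and $M/N$ tends to an integer $k\ge1$, the bound is attained in the limit:*
$$L^*_{NM}\to\frac{2}{2+(\rho-1)\rho^{2k-2}}.$$

The mechanisms behind the proposition have no single center, unlike the star that Leung (2020) uses in small worlds. In case (i) the memory states form a line. In case (iii) they form a tree whose branching nodes have $\rho+1$ neighbors, with one confidence ladder for each state of the world.

Proposition 3 also shows that Proposition 6 of Leung (2020) needs a correction. That result asserts that in a big world, as $N,M\to\infty$, every mechanism guesses almost every state with vanishing probability. With his Appendix B signals and $M=N$, the line gives every state an accuracy arbitrarily close to $1/3$ or above.

Unequal stakes do produce ignorance. When enough states lie at the cutoff, the allocation problem (2) describes it exactly.

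**Proposition 4.** *Suppose signals are rich and $\rho\ge2$. Fix $\tau>0$. Let $N_+$ states have stakes above $\tau$, and let $N_0$ states have stakes equal to $\tau$. For $w_\omega>\tau$, let $\hat\alpha_\omega>\bar\beta$ solve $\Phi'(\hat\alpha_\omega)=w_\omega/\tau$. If*

$$\max\{3,\ 2N_+-2\}\ \le\ M-\sum_{w_\omega>\tau}k(\hat\alpha_\omega)\ \le\ N_0,$$

*then*

$$L^*_{NM}=\underline L=\sum_\omega w_\omega-\tau B-\sum_{w_\omega>\tau}\big(w_\omega\hat\alpha_\omega-\tau\Phi(\hat\alpha_\omega)\big).$$

*Every state with $w_\omega<\tau$ is optimally ignored. For every state with $w_\omega>\tau$, the accuracy of $\epsilon$-optimal mechanisms tends to $\hat\alpha_\omega$ as $\epsilon\to0$.*

Attention is thus discontinuous in the stake. A state just below the cutoff is almost never guessed, while a state just above it is identified more than two thirds of the time.

### 5.1 Ignorance and disagreement with almost uniform priors

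Proposition 5 and Corollary 5 of Leung (2020) obtain ignorance and disagreement from states with very small prior probability. In his example, arbitrarily small differences in probability are enough.

**Corollary 2.** *Suppose signals are rich, $\rho=2$ and $u_\omega=1$ for all $\omega$.*

*(i) If exactly $K\ge2$ states have the highest prior probability and $M\le2K-2$, all other states are optimally ignored.*

*(ii) Let $N\ge4$ be even and $M\le N-2$. There are two priors, arbitrarily close to uniform, under which two individuals with $M$ memory states are bound to disagree. That is, if both use $\epsilon$-optimal mechanisms, the expected long-run frequency with which their guesses coincide tends to zero with $\epsilon$, in every state of the world.*

For instance, take $M=N$ even and $K=N/2+1$. The DM has a memory state for every state of the world, and his prior may be as close to uniform as we like. He still ignores $N/2-1$ states.

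## 6 Discussion and Conclusion

**Exact results with finite memory.** Hellman and Cover (1970) solve the case $N=2$. With rich signals and equal stakes their value is $1/(1+\rho^{M-1})$, which is the formula of Proposition 3(iii) at $H=0$. A boost is one rung of their ladder. Wilson (2014) studies the binary problem with a random horizon, and Managoli and Prabhakaran (2026) study it with adversarial signals.

For more hypotheses, Yakowitz (1974) constructs automata that often need only one memory state per hypothesis. Shubert (1974) gives a bound for three hypotheses and a counterexample to an earlier conjecture. Berg, Ordentlich and Shayevitz (2024) survey the area. The revised paper of Leung (2026) bounds the loss by an exponential in $M/N$, with constants that depend on the problem. It also shows that ignorance can be optimal in some symmetric environments. I am not aware of an earlier statement of Proposition 1 or of the exact values in Section 5.

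**Networks and magnitude.** Two ideas are borrowed. Lemma A.2 is classical in substance. For reversible chains, the bound on total capacity is Foster's (1949) theorem; see Tetali (1994) for ergodic chains. My proof uses the treatment of non-reversible Laplacians in Doyle and Steiner (2017).

The formula for the budget was suggested by the theory of magnitude (Leinster (2013), Bouafia (2026)). The number $B$ is the magnitude of the vertex set of an $M$-vertex tree with edges of length $\log\rho$. The amounts $1-\beta\deg(i)$ in Appendix A.3 are its weights. Proposition 1 shows that this quantity constrains all automata, whatever their shape.

**What remains open.** The exact results do not cover all parameters. For $\rho<2$ with $M>N$, for ratios $M/N$ between those of Proposition 3, and for general stakes, I obtain only bounds. Signals that are not rich obey the same lower bounds but may have a larger loss. Finally, the criterion is the long-run loss, and the mechanisms constructed here wait for rare signals. It would be useful to know how much of the budget a DM with a finite horizon can spend.

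## A Omitted Proofs and Results

### A.1 Three lemmas

Put $\theta=1-\kappa^2=4\beta\bar\beta$, and note that $R(1-x)=1-R^{-1}(x)$. Define

$$D(x)=x-\theta R(x)+\kappa\beta,\qquad W(x)=R(x)-R^{-1}(x),$$

$$\Gamma(z)=\begin{cases}0,& z\le 1/2,\\ \Phi(R(z))-\kappa\bar\beta-\theta z,&1/2\le z<1.\end{cases}$$

The function $D$ is convex, with $D(\beta)=D'(\beta)=0$. It is therefore nonnegative, decreasing on $[0,\beta]$ and increasing on $[\beta,1]$.

**Lemma A.1.** *The functions $\Phi$ on $[0,1)$ and $\Gamma$ on $(-\infty,1)$ are nondecreasing, convex and continuously differentiable. The function $\Phi$ is strictly convex on $[\bar\beta,1)$, and*

$$\beta\bar\beta\le x(1-x)\Phi'(x)\le1/4\qquad(\beta\le x<1).\tag{A.1}$$

*For $z\in[1/2,R(\bar\beta)]$, $x\in[\bar\beta,1)$ and $n\in[0,1]$,*

$$\Gamma(z)=D(R^{-1}(z)),\tag{A.2}$$
$$\Phi(x)-x=D(1-x)+\Gamma(R^{-1}(x)),\tag{A.3}$$
$$\Gamma(R(x))-\Gamma(R(x)-nW(x))\le D(x)+nD(1-x).\tag{A.4}$$

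*Proof.* The pieces of $\Phi$ join continuously because $\kappa+\beta=\bar\beta$. On the piece $k(x)=k$ we have
$$\Phi'(x)=\frac{v(1-v)}{x(1-x)},\qquad v=R^{-2k}(x).$$
If $x\ge\beta$, then $v\in[\beta,\bar\beta]$, which gives (A.1). The derivatives match at the junctions because $v(1-v)$ has the same value at $\beta$ and $\bar\beta$. Negative iterates of $R$ are strictly convex, so $\Phi$ has the stated convexity.

Above $1/2$, the pieces of $\Gamma$ are $R^{1-2k}(z)-\theta z$ plus constants, with $k\ge1$. Also $\Gamma(1/2)=\Gamma'(1/2)=0$. This gives the claims about $\Gamma$.

Identity (A.2) is the piece $k=1$. Identity (A.3) follows from
$$D(1-x)=\kappa\bar\beta-x+\theta R^{-1}(x).$$

For (A.4), let $z=R^{-1}(x)$ and $W=W(x)$. At $n=1$ both sides equal $\kappa-\theta W$, by (1). By convexity,
$$\Gamma(z+(1-n)W)-\Gamma(z)\ge(1-n)W\,\Gamma'(z).$$
It therefore suffices to show that $W\Gamma'(z)\ge D(1-x)$.

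By (A.1), $\Gamma'(z)\ge\beta\bar\beta/(z(1-z))-\theta$. Put $r=(1-z)/z$. Then
$$1-x=\frac r{r+\rho},\qquad 1-R(x)=\frac r{r+\rho^2},\qquad \frac{\beta\bar\beta\, W}{z(1-z)}=\frac{\rho\kappa(1+r)}{r+\rho^2}.$$
Consequently,
$$W\Gamma'(z)-D(1-x)\ge\frac{\rho\kappa(1+r)+\theta r}{r+\rho^2}-\frac r{r+\rho}-\kappa\beta=\frac{\rho^2\kappa\beta\,(1-r)^2}{(r+\rho^2)(r+\rho)}\ge0.\qquad\square$$

Next, let $F_{ij}\ge0$, for $i\ne j$, be a flow on $M\ge2$ nodes with equal inflow and outflow at every node. Suppose that its *edges*, the pairs with $F_{ij}>0$, form a strongly connected graph. Define
$$(\Delta g)_i=\sum_jF_{ij}(g_i-g_j).$$
The rows and columns of $\Delta$ sum to zero, and $g^T\Delta g=\frac12\sum_{ij} F_{ij}(g_i-g_j)^2$. So its kernel consists of the constants, and its range consists of the vectors with sum zero.

Let $\delta_i$ be the $i$th unit vector, and let $g^{im}$ solve $\Delta g^{im}=\delta_i-\delta_m$. Define currents and capacities by
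$$J^m_{ij}=F_{ij}\,(g_i^{im}-g_j^{im}),\qquad c_{ij}=J^j_{ij}.$$
For a probability vector $\sigma$, write $J^\sigma=\sum_m\sigma_mJ^m$.

**Lemma A.2.**

*(a) $\sum_jJ^m_{ij}$ equals $1$ if $i\ne m$, and $0$ if $i=m$.*

*(b) If $\Delta g=\delta_m-\sigma$, then $J^m_{ij}-J^\sigma_{ij}=F_{ij}(g_j-g_i)$.*

*(c) $0\le J^m_{ij}\le c_{ij}$ for all $m$, and $\sum_{ij}c_{ij}\le2(M-1)$.*

*Proof.* Parts (a) and (b) follow from the definition and linearity.

For (c), let $\hat\Delta$ be $\Delta$ with its last row and column deleted. Its quadratic form is positive definite. Let $G$ be $\hat\Delta^{-1}$, padded with a zero row and column. For every $v$ with sum zero, $\Delta Gv=v$ and $\Delta^TG^Tv=v$. Taking $g^{im}=G(\delta_i-\delta_m)$ gives
$$J^m_{ij}=F_{ij}(\phi_i-\phi_m),\qquad\text{where }\phi=G^T(\delta_i-\delta_j).$$

The vector $\phi$ satisfies $\sum_{l}F_{lm}(\phi_m-\phi_l)=(\delta_i-\delta_j)_m$. If $\phi$ is maximal at some $m\ne i$, this equation forces it to be maximal at every $l$ with $F_{lm}>0$. By strong connectivity, $\phi$ is maximal at $i$. Likewise it is minimal at $j$. Hence $0\le J^m_{ij}\le c_{ij}$.

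Finally,
$$\sum_{ij}c_{ij}=\sum_{ij}F_{ij}(G_{ii}-G_{ji})+\sum_{ij}F_{ij}(G_{jj}-G_{ij})=(M-1)+\operatorname{tr}U,$$
where $U=\hat\Delta^{-1}\hat\Delta^T$. Since $U^T\hat\Delta U=\hat\Delta$, the matrix $U$ preserves a positive definite quadratic form. Its eigenvalues have modulus one, so $\operatorname{tr}U\le M-1$. $\square$

The third lemma is the budget constraint for posterior beliefs.

**Lemma A.3.** *Let $(Q^\omega)$ be irreducible transition matrices on $M$ memory states, with $q^\omega_{ij}\le\rho q^{\omega'}_{ij}$ and stationary distributions $\mu^\omega$. Let $\lambda$ be any prior with full support, and let $\nu_i(\omega)\propto\lambda_\omega\mu^\omega_i$ be the posterior at memory state $i$. Choose any memory states $m_\omega$, and put $X_\omega=\nu_{m_\omega}(\omega)$. Then $\sum_\omega X_\omega\le B$. If moreover $\min_i\nu_i(\omega)\le\bar\beta$ for every $\omega$, then $\sum_\omega\Phi(X_\omega)\le B$.*

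*Proof.* The case $M=1$ is immediate, so let $M\ge2$.

**Step 1: the network.** For $i\neq j$, let $F_{ij}=\sum_\omega\lambda_\omega\mu_i^\omega q_{ij}^\omega$. Lemma A.2 applies to this flow. On each edge, define the posterior $\nu_{ij}(\omega)=\lambda_\omega\mu_i^\omega q_{ij}^\omega/F_{ij}$. Bayes' rule gives
$$R^{-1}(\nu_i(E))\le\nu_{ij}(E)\le R(\nu_i(E))\qquad\text{for all }E\subseteq\Omega.\tag{A.5}$$
Stationarity of $\mu^\omega$ gives
$$\sum_{ij}F_{ij}\,\nu_{ij}(\omega)\,(g_j-g_i)=0\qquad\text{for all }g.\tag{A.6}$$

By (A.6) and Lemma A.2(b), the sum $\sum_{ij}J^m_{ij}\nu_{ij}(\omega)$ does not depend on $m$. In the first sum below we may therefore replace every $m_\omega$ by one common $m$. Lemma A.2(a) then gives
$$\sum_\omega\sum_{ij}J^{m_\omega}_{ij}\nu_{ij}(\omega)=M-1,\qquad\sum_\omega\sum_{ij}J^{m_\omega}_{ij}\nu_i(\omega)=M-\sum_\omega X_\omega.$$

**Step 2: the linear bound.** Define the *slack* of an edge by
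$$\xi_{ij}=\kappa\beta\,c_{ij}+\sum_\omega J^{m_\omega}_{ij}\big(\nu_i(\omega)-\theta\nu_{ij}(\omega)\big).$$
Sum over the edges, using Step 1, Lemma A.2(c) and the identity $2\kappa\beta+1-\theta=\kappa$. The result is
$$\sum_\omega X_\omega+\sum_{ij}\xi_{ij}\le B.\tag{A.7}$$

For a fixed edge, let $E_y=\{\omega:J_{ij}^{m_\omega}>y\}$. All currents on the edge lie in $[0,c_{ij}]$, so
$$\xi_{ij}=\int_0^{c_{ij}}\big[\nu_i(E_y)-\theta\nu_{ij}(E_y)+\kappa\beta\big]\,dy.$$
By (A.5),
$$\xi_{ij}\ge\int_0^{c_{ij}}\max\Big\{D\big(\nu_i(E_y)\big),\ D\big(R^{-1}(\nu_{ij}(E_y))\big)\Big\}\,dy\ge0.\tag{A.8}$$
This proves the first assertion.

For the second, it suffices to show that, whenever $X_\omega>\bar\beta$,
$$\sum_{ij:\ \nu_{ij}(\omega)>1/2}\xi_{ij}\ \ge\ \Phi(X_\omega)-X_\omega.\tag{A.9}$$
These sets of edges are disjoint for different $\omega$, so (A.7) then completes the proof.

**Step 3: slack where beliefs are extreme.** Fix such an $\omega$, and write $m=m_\omega$, $X=X_\omega$, $x_i=\nu_i(\omega)$ and $x_{ij}=\nu_{ij}(\omega)$. The set $A=\{i:x_i>\bar\beta\}$ contains $m$. By hypothesis, it does not contain every memory state. Label its other members $1,\dots,r$ so that $x_1\le\dots\le x_r$, allowing $r=0$. By (A.5), every edge starting in $A$ has $x_{ij}>1/2$.

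For $i\in A$, put $\xi_i=\sum_j\xi_{ij}$ and $c_i=\sum_jc_{ij}$. Lemma A.2 gives $c_i\ge1$. Let $n_i=\min\{1,c_i-1\}$.

If $y<J^m_{ij}$, then $\omega\in E_y$, so $\nu_i(E_y)\ge x_i>\beta$. Otherwise $\nu_i(E_y)\le1-x_i<\beta$. The monotonicity of $D$, (A.8) and Lemma A.2(a) give
$$\xi_i\ge D(x_i)+n_iD(1-x_i)\quad(1\le i\le r),\qquad \xi_m\ge D(1-X).\tag{A.10}$$

Let $\xi_0$ be the total slack of the edges with $i\notin A$ and $x_{ij}>1/2$. On such an edge $x_{ij}\le R(\bar\beta)$, and $\nu_{ij}(E_y)\ge x_{ij}$ for $y<J^m_{ij}$. Using (A.8), (A.2) and the fact that $\Gamma$ vanishes below $1/2$, we obtain
$$\xi_0\ge\sum_{i\notin A}\sum_jJ^m_{ij}\,\Gamma(x_{ij}).\tag{A.11}$$

**Step 4: one inequality for each level.** For $l=0,\dots,r$, let $A_l=\{l+1,\dots,r\}\cup\{m\}$. Let $g$ vanish outside $A_l$ and satisfy $\Delta g=\delta_m$ on $A_l$. Such a $g$ exists because $A_l$ is a proper subset, and $g\ge0$ by the maximum principle.

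Outside $A_l$ we have $\Delta g\le0$, and the entries of $\Delta g$ sum to zero. Hence $\Delta g=\delta_m-\sigma$ for a probability vector $\sigma$ supported outside $A_l$. Put
$$P_{ij}=F_{ij}(g_j-g_i)=J^m_{ij}-J^\sigma_{ij}.$$
By (A.6), $\sum_{ij}P_{ij}x_{ij}=0$. Divide this sum according to $i$, using (A.5) in the first two cases.

- For $i=m$, the row $J^m_{m\cdot}$ is zero and $J^\sigma_{m\cdot}$ is a probability vector. The contribution is at most $-R^{-1}(X)$.
- For $l<i\le r$, the rows $J^m_{i\cdot}$ and $J^\sigma_{i\cdot}$ are probability vectors bounded by $c_{i\cdot}$. The positive part of their difference has mass $\sum_j\max\{J^m_{ij},J^\sigma_{ij}\}-1\le n_i$. The contribution is at most $n_iW(x_i)$.
- For $i\notin A_l$, we have $0\le P_{ij}\le J^m_{ij}$, and these $P_{ij}$ have total mass one. Their joint contribution is a weighted average $\bar x_l$ of the corresponding $x_{ij}$.

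It follows that
$$z_l:=R^{-1}(X)-\sum_{i=l+1}^rn_iW(x_i)\ \le\ \bar x_l.$$

**Step 5: summing over levels.** For $l\ge1$, every $i\notin A_l$ has $x_i\le x_l$. Hence $z_l\le\bar x_l\le R(x_l)$. Convexity of $\Gamma$, followed by (A.4) and (A.10), gives
$$\Gamma(z_l)-\Gamma(z_{l-1})\le\Gamma(R(x_l))-\Gamma\big(R(x_l)-n_lW(x_l)\big)\le\xi_l.$$
For $l=0$, monotonicity, Jensen's inequality and (A.11) give $\Gamma(z_0)\le\Gamma(\bar x_0)\le\xi_0$.

Adding these inequalities yields $\Gamma(R^{-1}(X))\le\xi_0+\dots+\xi_r$. Now add $D(1-X)\le\xi_m$ and apply (A.3). This proves (A.9). $\square$

### A.2 Proof of Proposition 1

*Proof.* Perturb the mechanism in two ways. In each period, restart from the initial distribution $\iota$ with probability $\epsilon$. Also replace the guess by a uniformly random one with probability $\epsilon$.

Discard the memory states that are unreachable from $\iota$. They are the same for all $\omega$, and discarding them only lowers $B$. The perturbed matrices are then irreducible and satisfy the same ratio bounds. Their stationary distributions are $\epsilon\sum_{n\ge0}(1-\epsilon)^n\iota(Q^\omega)^n$, which tend to $\mu^\omega$ as $\epsilon\to0$.

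The map $\Phi:[0,1]\to[0,\infty]$ is continuous, so it suffices to prove the inequalities for the perturbed mechanisms. Since $1/2>1/(4\bar\beta)$, in part (ii) we may assume
$$\sum_\omega\alpha_\omega-\max_\omega\alpha_\omega\ge\frac1{4\bar\beta}.\tag{A.12}$$

The stochastic matrix $K_{\omega a}=\sum_i\mu_i^\omega d(a\mid i)$ has positive entries. Let $\lambda$ be its stationary distribution, and let $\pi_i=\sum_\omega\lambda_\omega\mu_i^\omega$. With posteriors computed from $\lambda$,
$$\alpha_\omega=\sum_i\frac{\pi_i\,d(\omega\mid i)}{\lambda_\omega}\,\nu_i(\omega).$$
The weights in this sum add to one because $\lambda K=\lambda$. Choose $m_\omega$ to maximize $\nu_i(\omega)$. Then $X_\omega\ge\alpha_\omega$, and Lemma A.3 proves (i).

It also proves (ii), unless some $\omega^*$ has $\nu_i(\omega^*)>\bar\beta$ at every $i$. In that case, keep the $m_\omega$ fixed, multiply $\lambda_{\omega^*}$ by $e^{-y}$, and renormalize. Increase $y$ from zero until $\min_i\nu_i(\omega^*)=\bar\beta$. Along this path all other posteriors are at most $\beta$, and
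$$\frac{dX_{\omega^*}}{dy}=-X_{\omega^*}(1-X_{\omega^*}),\qquad\frac{dX_\omega}{dy}=X_\omega\,\nu_{m_\omega}(\omega^*)\ge\bar\beta X_\omega\quad(\omega\ne\omega^*).$$
By (A.1) and (A.12),
$$\frac d{dy}\sum_\omega\Phi(X_\omega)\ge-\frac14+\bar\beta\sum_{\omega\ne\omega^*}X_\omega\ge0.$$
Lemma A.3 bounds the sum by $B$ at the end of the path. It is therefore at most $B$ at the start. $\square$

We record one more consequence of the perturbation. By the Markov chain tree theorem (see Leighton and Rivest (1986)), the stationary probability of $i$ in an irreducible chain is proportional to the sum, over spanning trees directed toward $i$, of the products of their transition probabilities. Each product has at most $M-1$ factors. Passing to the limit gives, for every mechanism,
$$\mu_i^{\omega'}\le\rho^{2(M-1)}\mu_i^\omega.\tag{A.13}$$
Thus if $\alpha_\omega\to0$ with $M$ fixed, the probability of guessing $\omega$ tends to zero in every state of the world.

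### A.3 Proof of Lemma 1

*Proof.* Arrange the memory states in a rooted tree. Give each node a weight $\gamma_j>0$, and give each non-root node a label $E_j\subseteq\Omega$. For a parent $i$ and its child $j$, use the following moves.

- From $i$, on a signal in $S_{E_j}$, move to $j$ with probability $\epsilon/(\gamma_i\eta_{E_j})$.
- From $j$, on a signal in $S_{\Omega\setminus E_j}$, move to $i$ with probability $\epsilon/(\rho\gamma_j\eta_{\Omega\setminus E_j})$.

Otherwise the memory does not move. This is a valid rule for small $\epsilon$. The ratio $q^\omega_{ij}/q^\omega_{ji}$ equals $\rho^2\gamma_j/\gamma_i$ if $\omega\in E_j$, and $\gamma_j/\gamma_i$ otherwise. Detailed balance gives $\mu_j^\omega\propto\gamma_j\rho^{2n(j,\omega)}$, where $n(j,\omega)$ counts the labels containing $\omega$ on the path from the root to $j$.

Now give each group $G$ a home node $j_G$ and a weight $\gamma_G\ge0$, with total weight one. Let $\gamma_j$ be the total weight of the groups at $j$. At $j_G$, guess $G$ with probability $\gamma_G/\gamma_{j_G}$. Nodes of weight zero receive a positive weight that tends to zero. In the limit, the probability of guessing $G$ in a state $\omega\in G$ is
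$$\frac{\gamma_G\,\rho^{2n(j_G,\omega)}}{\sum_{G'}\gamma_{G'}\,\rho^{2n(j_{G'},\omega)}}.$$

Start with $\Omega$ at the root. To split $G$, divide $\gamma_G$ among the subgroups and keep their home. This divides the accuracy in the same proportions.

To boost $G$, move its home to a new child of $j_G$ with label $G$. For $\omega\in G$, this multiplies the term of $G$ by $\rho^2$. No other term changes, in any state of the world. The lemma follows by induction. $\square$

**The tree construction.** The later proofs use the following case of Lemma 1. Take a tree with $n\ge2$ nodes and degrees at most $\rho+1$. Assign the states of the world to its nodes, with at least one at each node of degree below $\rho+1$.

Work outward from a root. For each child, split off the states assigned to its subtree with accuracy $\beta$, and boost this group to $\bar\beta$. This uses $n$ memory states. It leaves the amount $1-\beta\deg(i)$ at node $i$, to be shared freely among the states assigned there. Each amount lies in $[0,\bar\beta]$, each leaf has $\bar\beta$, and the total is
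$$n-2\beta(n-1)=1+(n-1)\kappa.$$
States not mentioned in an application receive accuracy zero.

### A.4 Proof of Proposition 2

*Proof.* A mechanism that is not dogmatic has $L\ge\underline L$ by Proposition 1. A dogmatic mechanism has $\sum_\omega\alpha_\omega<3/2$, so
$$\sum_\omega w_\omega\alpha_\omega\le w_1+w_2/2.\tag{A.14}$$
Hence $L^*_{NM}\ge\Lambda$. Always guessing state 1 gives $L^*_{NM}\le L_0\le2(L_0-w_2/2)$. It remains to prove $L^*_{NM}\le C_\rho\underline L$ for rich signals.

Let $b$ be the least integer with $\rho^b\ge2$, and let $v=1/(1+\rho^b)\le1/3$. For integers $h\ge b$, let $a(h)=R^{2(h-b)}(v)$, which has odds $\rho^{2h-3b}$. For $0\le h<b$, let $a(h)=0$.

*Claim.* If nonnegative integers $h_\omega$ satisfy $\sum_\omega h_\omega\le M-1+3b$, then splits and at most $M-1$ boosts give accuracies of at least $a(h_\omega)$.

Let $K$ be the number of states with $h_\omega\ge b$. The case $K\le1$ is trivial.

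If $K=2$, call the two integers $h$ and $h'$. Give the first state accuracy $a(h)$ and the second the remainder, which has odds $\rho^{3b-2h}$. After $M-1\ge h+h'-3b$ boosts, the second has odds of at least $\rho^{2h'-3b}$.

If $K\ge3$, split into two single states and a remaining group, each with accuracy at least $v$. Since $R^{2b}(v)=1-v\ge2v$, boosting the remaining group $b$ times allows one more state to be split off, with both parts keeping at least $v$. Do this $K-3$ times, and then boost each of the $K$ states $h_\omega-b$ times. The total is at most $\sum_\omega h_\omega-3b\le M-1$. This proves the claim.

Let $\alpha$ solve (2), and take $h_\omega=k(\alpha_\omega)$. Concavity of $\tanh$ gives
$$\kappa=\tanh(\tfrac12\log\rho)\ge\tanh\big(\tfrac{\log 2}{2b}\big)\ge\frac1{3b}.$$
Hence $\sum_\omega h_\omega\le B/\kappa\le M-1+3b$. Also,
$$1-a(h_\omega)\le\rho^{3b-2h_\omega},\qquad 1-\alpha_\omega\ge\tfrac12\rho^{-2h_\omega-1}.$$
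The ratio of the losses is at most $2\rho^{3b+1}\le16\rho^4$, because $\rho^b\le2\rho$.

Now let $\rho=2$. Then $b=1$ and $a(h)=\Phi^{-1}(h/3)$. Put $\ell(y)=1-\Phi^{-1}(y/3)$, and let $\tilde\ell$ be its linear interpolation between integers. The numbers $y_\omega=3\Phi(\alpha_\omega)$ have sum at most $M+2$. The polytope
$$\Big\{h:\ \lfloor y_\omega\rfloor\le h_\omega\le\lceil y_\omega\rceil,\ \sum_\omega h_\omega\le M+2\Big\}$$
has integer vertices, and $\sum_\omega w_\omega\tilde\ell(h_\omega)$ is affine on it. The claim therefore gives $L^*_{NM}\le\sum_\omega w_\omega\tilde\ell(y_\omega)$.

On $[0,2]$ we have $\tilde\ell=\ell$. For $y=k+1+s$ with $k\ge1$ and $s\in[0,1]$,
$$\ell(y)=\frac{2-s}{2-s+4^k(1+s)}.$$
With $\zeta=(1+2\cdot4^k)/(2+4^k)\in[1,2]$, this gives
$$\frac{\tilde\ell(y)}{\ell(y)}=1+\frac{s(1-s)}{2-s}\Big(2\zeta+\frac1\zeta-3\Big)\le1+\frac14\cdot\frac32=\frac{11}8.\qquad\square$$

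### A.5 Proof of Corollary 1

*Proof.* With equal stakes, convexity gives $\underline L=1-\alpha$, where $\Phi(\alpha)=B/N$. Since $L_0-w_2/2\ge1/4$, we have $\underline L/4\le\Lambda\le\underline L$.

By Definition 2, $k(\alpha)$ differs from $M/N$ by at most a constant depending on $\rho$. Also $\frac12\rho^{-2k(\alpha)-1}\le1-\alpha\le\rho^{1-2k(\alpha)}$. The result follows from Proposition 2. $\square$

### A.6 Proof of Proposition 3

*Proof.* Let $\bar\alpha=1-L$ be the mean accuracy. If the mechanism is not dogmatic, Jensen's inequality and Proposition 1(ii) give $\Phi(\bar\alpha)\le B/N$. If it is dogmatic, then $\bar\alpha<3/(2N)\le1/2$, so $\Phi(\bar\alpha)=\bar\alpha\le B/N$ by Proposition 1(i). This proves (3).

(i) The case $M=1$ is immediate. Otherwise, apply the tree construction to a line of $M$ nodes. The total accuracy is $B$, which is optimal by Proposition 1(i). The ends receive $\bar\beta$ and the other nodes receive $\kappa$.

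(ii) Let $H=M-N\ge1$. Take a line of $H$ nodes, and attach leaves until each of them has degree $\rho+1$. There are $(\rho-1)H+2\le N$ leaves. Extend one leaf into a path until the tree has $M$ nodes. Exactly $N$ nodes have degree below $\rho+1$, so the tree construction applies and gives total accuracy $B$.

(iii) The tree in (ii) now has $N+H$ nodes and exactly $N$ leaves. Every state receives $\bar\beta$. Boost each state $k-1$ more times. This uses $kN+H=M$ memory states and gives every state the odds $\rho^{2k-1}$. By (1) the total price is $B$, so (3) holds with equality.

(iv) Use a line of $K=\min\{N,\lfloor M/k\rfloor\}$ nodes, with one state at each. Boost each of these states $k-1$ times. This uses $kK\le M$ memory states, and $K/N\to1$. Each of the $K$ states has accuracy at least $R^{2k-2}(\kappa)$, whose odds are $(\rho-1)\rho^{2k-2}/2$.

Because $\rho\ge2$, we have $\beta\le\kappa\le\bar\beta$. So (1) gives $\Phi(R^{2k-2}(\kappa))=k\kappa=\lim B/N$, and the construction matches (3) in the limit. $\square$

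### A.7 Proof of Proposition 4

*Proof.* By Lemma A.1, the function $w\alpha-\tau\Phi(\alpha)$ has a unique maximizer above $\bar\beta$ if $w>\tau$. Its unique maximizer is $0$ if $w<\tau$. If $w=\tau$, it attains its maximum of zero on $[0,\bar\beta]$. Thus every profile with $\sum_\omega\Phi(\alpha_\omega)\le B$ satisfies
$$\sum_\omega w_\omega\alpha_\omega\le\tau B+\sum_\omega\big(w_\omega\alpha_\omega-\tau\Phi(\alpha_\omega)\big)\le V,\tag{A.15}$$
where $V=\tau B+\sum_{w_\omega>\tau}(w_\omega\hat\alpha_\omega-\tau\Phi(\hat\alpha_\omega))$.

Let $n=M-\sum_{w_\omega>\tau}k(\hat\alpha_\omega)$. Since $n\ge\max\{3,2N_+-2\}$, there is a tree with $n$ nodes, degrees at most three and at least $N_+$ leaves. Apply the tree construction with a distinct state of stake $\tau$ at every node, which is possible because $n\le N_0$.

Assign each state with $w_\omega>\tau$ to a different leaf. Give it the share $R^{-2k(\hat\alpha_\omega)}(\hat\alpha_\omega)\in(\beta,\bar\beta]$, and then boost it $k(\hat\alpha_\omega)$ times. The states of stake $\tau$ keep the remaining amounts. By (1) the total price is $B$. Both inequalities in (A.15) are equalities, so this profile has payoff $V$ and solves (2).

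Next we exclude dogmatic mechanisms. If $N_+=0$, then $V=\tau B\ge5\tau/3>w_1+w_2/2$. If $N_+\ge1$, divide the payoff of the construction into three parts.

- State 1 contributes $w_1-\tau\Phi'(\hat\alpha_1)(1-\hat\alpha_1)\ge w_1-3\tau/8$, by (A.1) and $\hat\alpha_1\ge2/3$.
- A second leaf, chosen to be that of state 2 if $N_+\ge2$, contributes at least $\bar\beta w_2\ge w_2/2+\tau/6$.
- The other nodes hold the total amount $(n-2)\kappa\ge1/3$, and contribute at least $\tau/3$.

In both cases $V\ge w_1+w_2/2+\tau/8$. By (A.14), no dogmatic mechanism has a payoff above $V-\tau/8$. Proposition 1(ii) and (A.15) now give $L^*_{NM}=\sum_\omega w_\omega-V$.

For $\epsilon<\tau/8$, an $\epsilon$-optimal mechanism is not dogmatic. Each term $w_\omega\alpha_\omega-\tau\Phi(\alpha_\omega)$ in (A.15) is then within $\epsilon$ of its maximum. So $\alpha_\omega\to\hat\alpha_\omega$ if $w_\omega>\tau$, and $\alpha_\omega\to0$ if $w_\omega<\tau$. By (A.13), the latter states are optimally ignored. $\square$

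### A.8 Proof of Corollary 2

*Proof.* (i) Let $\tau$ be the highest prior probability. Apply the constructions of Proposition 3(i) and (ii) to the $K$ most likely states. Since $M\le2K-2$, they give total accuracy $B$ on these states, and hence payoff $\tau B$.

By Proposition 1(i), every mechanism has payoff at most
$$\tau B-\sum_{p_\omega<\tau}(\tau-p_\omega)\alpha_\omega.$$
An $\epsilon$-optimal mechanism therefore has $\alpha_\omega\le\epsilon/(\tau-p_\omega)$ whenever $p_\omega<\tau$. By (A.13), these states are optimally ignored.

(ii) Divide $\Omega$ into two halves, and let each individual favor a different half. He puts probability $(1+\delta)/N$ on each state in his own half and $(1-\delta)/N$ on each other state, for any $\delta\in(0,1)$. By (i) with $K=N/2$, each optimally ignores the other's half. Their guesses can coincide only when one of them guesses outside his own half, and the expected long-run frequency of that event tends to zero. $\square$
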